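\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\LMDP}{\mathrm{LMDP}}
\newcommand{\poly}{\mathrm{poly}}

\title{\bf Latent MDPs with Evolving Contexts:\\ A Dichotomy for the Curse of Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observed environments can require exponentially many episodes in the horizon $H$. Latent Markov Decision Processes (LMDPs) avoid this when the number of hidden contexts is fixed, but they forbid the context to change during an episode. Which changes can be allowed? We answer this for every family of allowed context-transition graphs, with arbitrary transition probabilities, arbitrary prospective side information, and no revealing or separation assumption. If two contexts can stay distinct for arbitrarily long and then merge, learning requires $2^{\Omega(H)}$ episodes. In every other case, $\poly(S,A,H)/\epsilon^2$ episodes suffice, up to the complexity of the model class. In particular, a context that is shuffled by unknown permutations is learnable, and this is the largest extension of LMDPs of this kind. The upper bound holds for a new class of \emph{reversible} POMDPs, which also contains multi-step decodable POMDPs. It yields $K^{2/3}$ regret, and we prove that no smaller exponent holds for all fixed numbers of contexts.
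\end{abstract}

\section{Introduction}

In a Partially Observed Markov Decision Process (POMDP), the number of episodes needed to find a good policy can be exponential in the horizon \cite{KAL16}. There are two main ways around this \emph{curse of horizon}. One is to assume that observations disclose the hidden state, at least weakly or within a few steps \cite{EJKM22,LCSJ22,LNSJ23}. The other is to leave the observations arbitrary and restrict how the hidden state moves.

The main example of the second kind is the Latent MDP (LMDP) \cite{KECM21}, in which one of $M$ hidden contexts governs a whole episode. Kwon, Efroni, Mannor and Caramanis \cite{KEMC23} showed that LMDPs are learnable when a weakly revealing hint precedes each episode. They asked about more general POMDPs with such prospective side information. The same authors later showed that for fixed $M$ no revealing assumption is needed \cite{KMCE24}. Both results require a frozen context. They exclude even a single hidden switch that some of the agent's actions toggle.

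Which laws of motion for the context keep learning tractable? We describe a law of motion by a family of directed graphs on the contexts. At each step the context follows an edge of one of these graphs. The choice of graph may depend on the observed transition, and the learner knows neither this choice nor any probability. We classify all such families. The only obstruction is an \emph{erasable pair}: two contexts that can be kept apart indefinitely and can also be merged.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Hidden dynamics & Observations & Episodes & Source\\
\midrule
fixed context & $\alpha$-revealing side information & $\poly(M,S,A,H,\alpha^{-1})$ & \cite{KEMC23}\\
fixed context & arbitrary & $(MSAH)^{O(M)}$ & \cite{KMCE24}\\
arbitrary & $L$-step decodable & $\poly(M,S,H)\,A^L$ & \cite{EJKM22}\\
\midrule
no erasable pair & arbitrary & $(SAH)^{2^{O(M)}}$ & Theorem \ref{thm:main}\\
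erasable pair & arbitrary & at least $2^{\Omega(H)}$ & Theorem \ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Sample complexity with $M$ contexts, $S$ observed states and $A$ actions. The dependence on the accuracy and on the size of the model class is suppressed.}
\label{tab}
\end{table}

The hard side is a combination lock. The work lies in showing that nothing else can go wrong. We build on the context-elimination argument of \cite{KMCE24}. The new ingredients are a structure theorem for families without erasable pairs, and a proof that random restarts explore a hidden reversible memory whose update rule is unknown.

\paragraph{Our Contributions}
We prove a polynomial-versus-exponential dichotomy for all families of context graphs (Theorem \ref{thm:main} and Table \ref{tab}). Its positive side follows from one algorithm for \emph{reversible} POMDPs (Theorem \ref{thm:upper}), a class that contains LMDPs with any side information, decodable POMDPs, and hidden permutation automata. The algorithm gives $K^{2/3}$ regret. We show that this exponent cannot be improved uniformly in $M$, and that $\poly(S,A,H)\sqrt K$ regret is impossible already with $25$ contexts (Theorem \ref{thm:regret}). All our guarantees are statistical; the algorithm is not computationally efficient.

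\section{Preliminaries}

\begin{definition}[POMDP]
A model $\theta$ has $Z$ hidden states, $A\ge2$ actions, a horizon $H\ge 2$, a finite observation set for each step, an initial distribution $b_0$, and kernels $\PP_t(y,z'\mid z,a)$. At step $t\in[H]$ the agent plays $a_t$, nature draws $(y_t,z_{t+1})\sim\PP_t(\cdot\mid z_t,a_t)$, and the agent sees $y_t$. The reward is a known function of $y_t$ with values in $[-1,1]$.
\end{definition}

Policies may use the whole history. We write $V^\pi_\theta$ for the expected total reward and $\theta^*$ for the true model. A policy is $\epsilon$-optimal if its value is within $\epsilon$ of $V^*=\max_\pi V^\pi_{\theta^*}$. The regret of $\pi^1,\dots,\pi^K$ is $\sum_k(V^*-V_{\theta^*}^{\pi^k})$.

\paragraph{Evolving Contexts for LMDPs.}
A \emph{context graph} is a set $R\subseteq[M]\times[M]$ in which every $m\in[M]$ has at least one successor. Let $\mR$ be a nonempty family of context graphs.

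\begin{definition}[The class $\LMDP(\mR)$]
The hidden state is a pair $(s,m)\in[S]\times[M]$. In step $1$ the action has no effect: nature draws $(\iota,s_2,m_2)$ from an arbitrary distribution and shows $y_1=(\iota,s_2)$. Here $\iota\in\mI$ is the prospective side information. In step $t\ge2$, nature draws $(o_t,s_{t+1},m_{t+1})$ given $(s_t,m_t,a_t)$, with $o_t\in\mO$, and shows $y_t=(s_t,o_t,s_{t+1})$. The only restriction is that for each $e=(t,a,y)$ with $t\ge2$, some $R_e\in\mR$ contains every pair $(m_t,m_{t+1})$ to which the kernel gives positive probability together with $e$.
\end{definition}

If $\mR$ consists of the identity graph, we get LMDPs with arbitrary side information. The complete graph gives all POMDPs with $M$ hidden contexts.

A \emph{word} is a sequence $R_1,\dots,R_n$ of graphs in $\mR$. A \emph{walk} along it is a sequence $m_0,\dots,m_n$ with $(m_{j-1},m_j)\in R_j$; we call the index $j$ a \emph{layer}. Two walks \emph{meet} if they agree on some layer, and are \emph{apart} otherwise.

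\begin{definition}[Erasable pair]
Distinct contexts $p,q$ form an erasable pair if
\begin{enumerate}
\item along some nonempty word there are walks from $p$ to $p$ and from $q$ to $q$ that are apart, and
\item along some word there are walks from $p$ and from $q$ that meet.
\end{enumerate}
\end{definition}

Both conditions are reachability questions on pairs of contexts, so they can be checked in time polynomial in $M$ and $|\mR|$.

\paragraph{Notation}
An \emph{event} is a triple $e=(t,a,y)$, with matrix $B_e(z',z)=\PP_t(y,z'\mid z,a)$. A \emph{segment} $h=e_1\cdots e_n$ is a sequence of events at consecutive steps. Its length is $|h|=n$, and $B_h=B_{e_n}\cdots B_{e_1}$. For a policy $\pi$ that starts at the first step of $h$, let $\pi(h)$ be the product of the conditional probabilities of the actions in $h$. A full trajectory has probability $\pi(h)\PP_\theta(h)$, where $\PP_\theta(h)=\|B_hb_0\|_1$. A \emph{continuation} of $\pi$ is the policy it follows after some history $h$ with $\pi(h)>0$. We write $\TV_\pi(\theta,\theta')$ for the total variation distance between the two trajectory distributions under $\pi$, and $\TV_{\max}=\max_\pi\TV_\pi$.

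\section{Related Work}

LMDPs require $A^{\Omega(M)}$ episodes \cite{KECM21}, so the degree of our polynomial must grow with $M$. Better dependence on $M$ is possible with hindsight information \cite{KECM21}, revealing side information \cite{KEMC23}, or separation \cite{CDGR24}. Regret lower bounds of order $K^{2/3}$ appear in \cite{KEMC23,CWXMB23}. The one in \cite{KEMC23} applies only while $K$ is at most exponential in $M$, whereas ours keeps $M$ fixed.

The closest work is \cite{KMCE24}. We take two ideas from it: restarting the exploration policy within an episode, and deleting one context at a time by subtracting a multiple of one weight vector from another. Both are used there for a fixed context.

Reversibility is a classical source of learnability for formal languages \cite{Ang82}. Our Lemma \ref{lem:register} is a stochastic, controlled relative of the fact that a regular branching program accepting some input accepts one with few ones \cite{BRRY14}. Decision processes driven by hidden automata have been learned under distinguishability assumptions \cite{RD21}. Experiments in \cite{All26} find that agents often fail to track permutation automata. Our estimator is a standard tempered posterior \cite{Zha06}, and our regret lower bound uses Barrington's theorem \cite{Bar89}.

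\paragraph{Permuted Contexts Escape the Known Conditions.}
Let $S=1$ and let the observations be fair coins. A hidden bit flips whenever a coin shows $1$ at a step in an unknown set $T$, and the bit is shown only at the last step. No short window of observations decodes or reveals the bit, so the conditions of \cite{EJKM22,LCSJ22} fail. Writing this process as an LMDP on the same state space takes $2^{|T|}$ contexts, because each context must fix every coin in $T$. Yet it is an instance of our tractable case with $M=2$.

\section{Learning in $\LMDP(\mR)$}

Our main result is the following.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\mR$ be any family of context graphs on $[M]$, and let $\epsilon,\delta\in(0,1/2)$.
\begin{enumerate}
\item[(i)] Suppose $\mR$ has no erasable pair. Given a finite class $\Theta\subseteq\LMDP(\mR)$ containing $\theta^*$, one can find an $\epsilon$-optimal policy with probability $1-\delta$ from
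\[
(SAH)^{2^{O(M)}}\,\frac{\log(|\Theta|/\delta)}{\epsilon^2}
\]
episodes. For the whole class $\LMDP(\mR)$, the same holds with $\log(|\Theta|/\delta)$ replaced by $|\mO|+|\mI|$ times a logarithmic factor.
\item[(ii)] Suppose $\mR$ has an erasable pair. There is an integer $\ell_\mR$ such that finding a $\frac14$-optimal policy with probability $\frac12$ on every instance takes at least $2^{\lfloor (H-2)/\ell_\mR\rfloor-1}-1$ episodes. This holds with $S=A=|\mO|=2$ and a known initial context.
\end{enumerate}
\end{theorem}

In case (ii), even perfect side information about the initial context is useless. In case (i), none is needed.

\begin{corollary}
Suppose $\mR$ contains the identity graph, so that $\LMDP(\mR)$ contains all LMDPs. Then $\LMDP(\mR)$ escapes the curse of horizon if and only if every graph in $\mR$ is a permutation.
\end{corollary}
\begin{proof}
Walks along permutations that start apart never meet. In any other context graph the $M$ nonempty successor sets cannot be disjoint, so two contexts share a successor. The identity keeps these two apart.
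\end{proof}

\subsection{Warm Up: An Erasable Pair Hides a Lock}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take the two words that make $p,q$ erasable, and cut the second at the first meeting. Inside each of their graphs choose a map $[M]\to[M]$ that follows both walks. Composing gives a map $u$ that fixes $p$ and $q$, and a map $v$ with $v(p)=v(q)$.

Every map on a finite set has an idempotent power. Let $f$ be such a power of $u$, and $g$ such a power of $fvf$. Then $f$ fixes $p$ and $q$, $g(p)=g(q)$, and $fg=gf=g$. Name the pair so that $g(p)\ne p$. By idempotence, we can repeat the sequences of maps that realize $f$ and $g$ until they have a common length $\ell_\mR$.

Let $k=\lfloor(H-2)/\ell_\mR\rfloor$ and draw $x\in\{0,1\}^k$ uniformly. The context starts at $p$ and passes through $k$ stages of $\ell_\mR$ steps. The observed state stores the first action of the current stage. Stage $j$ applies $f$ if that action is $x_j$, and $g$ otherwise. The next step pays $1$ if the context is $p$. There are no other rewards or informative observations.

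Thus the agent is paid exactly when it enters $x$, and all other episodes look the same for every $x$. Couple the learner with a run in which nothing is ever paid. That run tries at most $K$ strings, and its output is $\frac14$-optimal for at most one $x$. So the success probability is at most $(K+1)2^{-k}$.
\end{proof}

\subsection{What Remains without Erasable Pairs?}

The remaining families may still move the context at random, and may merge contexts. An example is the graph with edges $1\to2$, $1\to3$, $2\to1$, $3\to1$. We show that they all have one structure: recent events narrow the belief to a short list, and each new event permutes the list.

Fix $1\le L\le H$. A \emph{window} at time $t\in\{L+1,\dots,H+1\}$ is a segment for steps $t-L,\dots,t-1$. If $h$ follows a window $w$, then $w\cdot h$ is the window formed by the last $L$ events of $wh$.

\begin{definition}[Reversible POMDP]\label{def:rev}
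A POMDP is \emph{$(r,L)$-reversible} if every window $w$ has vectors $b_{w,1},\dots,b_{w,r}\in\mathbb R^Z$ with disjoint supports, each a probability vector or zero, such that:
\begin{enumerate}
\item[(a)] for every window $w$ at time $L+1$, $B_wb_0$ is a nonnegative combination of the $b_{w,i}$;
\item[(b)] for every window $w$ and next event $e$, there is a permutation $\sigma_{w,e}$ of $[r]$ such that $B_eb_{w,i}$ is a nonnegative multiple of $b_{w\cdot e,\,\sigma_{w,e}(i)}$ for all $i$.
\end{enumerate}
We call $i$ a \emph{label}. The model is \emph{static} if every $\sigma_{w,e}$ is the identity.
\end{definition}

An LMDP with any side information is static and $(M,1)$-reversible: let $b_{w,m}$ be the point mass at $(s,m)$, where $s$ is the current observed state. If the last $L$ events decode the hidden state, the model is $(1,L)$-reversible: take the point mass at that state, or zero for an impossible window. Reversibility is preserved under mixtures, with the list sizes adding up.

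\begin{theorem}\label{thm:structure}
If $\mR$ has no erasable pair, every model in $\LMDP(\mR)$ is $(M,L)$-reversible with $L=\min(3M^2+1,H)$.
\end{theorem}

\subsection{The Price of Permutations in Regret}

\begin{theorem}\label{thm:regret}
Let $d\ge1$ be an integer and let $\mR$ consist of the permutations of $M=4d+5$ contexts. For every $K\ge8$ there is a class $\Theta\subseteq\LMDP(\mR)$ with $S=A=2$, $|\mO|=3$, $|\mI|=1$, $H=O_d(\log^3K)$ and $\log|\Theta|=O_d(\log K)$, on which every algorithm has worst-case expected regret
\[
\Omega_d\big(K^{\frac23(1-\frac1d)}/\log^9K\big).
\]
\end{theorem}

All problem parameters here are polylogarithmic in $K$. Hence for each $c<2/3$ there is a fixed $M$ for which regret $\poly(S,A,H,\log|\Theta|)K^c$ is impossible. For $M=25$ the exponent is already $8/15>1/2$.

\subsection{Exploration with Restarts Is Enough}

Call $x=(w,i)$ a \emph{node}. Put $x\cdot e=(w\cdot e,\sigma_{w,e}(i))$, extend this to segments, and let $q_x(h)=\|B_hb_x\|_1$. By (b),
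\begin{equation}\label{eq:node}
B_hb_x=q_x(h)\,b_{x\cdot h},\qquad q_x(hh')=q_x(h)\,q_{x\cdot h}(h').
\end{equation}
So the nodes with $b_x\neq0$ form an MDP in which event $e$ has probability $q_x(e)$ given its action. The other nodes are never reached.

A \emph{goal} is a pair $(t^\circ,z^\circ)\in[H+1]\times[Z]$. Give the node MDP the terminal reward $b_x(z^\circ)$ at time $t^\circ$. Backward induction yields a rule $a_\theta(x;t^\circ,z^\circ)$ that maximizes the probability of $z_{t^\circ}=z^\circ$ from every node, among all history-dependent policies. Where this does not define the action, choose it arbitrarily. A \emph{mode} $(t^\circ,z^\circ,i)$ is a goal together with a guess of the label. There are $J=(H+1)Zr$ modes.

A \emph{scheme} $\psi$ assigns to each window $w$ a policy $\psi_w$ for the remaining steps. To run it, play $L$ uniform actions and then follow $\psi_w$ for the observed window. We use two schemes.

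\begin{itemize}
\item The scheme $\psi^\theta$ starts with a uniform mode. At each step it first redraws the mode uniformly with probability $1/H$. It then plays a uniform action with probability $1/H$, and otherwise plays $a_\theta((w,i);t^\circ,z^\circ)$ for the current window $w$. After seeing $e$, it replaces $i$ by $\sigma_{w,e}(i)$, computed in $\theta$.
\item For a distribution $\mu$ on models, $\psi^\mu$ draws $\theta\sim\mu$ and follows $\psi^\theta$. Before each step, with probability $1/H$, it draws a fresh model from $\mu$ and a fresh mode.
\end{itemize}

\begin{algorithm}[t]
\caption{Posterior Sampling with Restarts}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\mu_1$ be uniform on $\Theta$
\FOR{$k=1,\dots,K$}
\STATE Run $\psi^{\mu_k}$ and observe the trajectory $h^k$
\STATE Set $\mu_{k+1}(\theta)\propto\mu_k(\theta)\sqrt{\PP_\theta(h^k)}$
\ENDFOR
\STATE Let $\bar\mu=\frac1K\sum_{k=1}^K\mu_k$
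\STATE \textbf{return} the center $\hat\theta\in\Theta$ of a closed $\TV_{\max}$-ball of least radius with $\bar\mu$-mass above $1/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Theta$ be a finite class of $(r,L)$-reversible POMDPs that contains $\theta^*$. With probability at least $1-\delta$, Algorithm \ref{alg} returns $\hat\theta$ with
\[
\TV_{\max}(\hat\theta,\theta^*)\le C\sqrt{\frac{\log(|\Theta|/\delta)}{K}},\qquad C=\big(Z(AH)^L\big)^{2^{O(r)}}.
\]
If all models are static, one can take $C=(rZ(AH)^L)^{O(r)}$.
\end{theorem}

The constant $C$ does not depend on the number of observations. An optimal policy of $\hat\theta$ is $4H\,\TV_{\max}(\hat\theta,\theta^*)$-optimal, for any reward function. Exploring for a while and then committing to this policy gives regret $O\big(H(C^2\log(|\Theta|/\delta))^{1/3}K^{2/3}\big)$ with probability $1-\delta$.

\section{Analysis}

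We derive Theorem \ref{thm:upper} from two lemmas and then describe the instances behind Theorem \ref{thm:regret}. The appendices contain the remaining proofs.

\subsection{Upper Bound}

Put $\gamma=1/(AH)$. A scheme is \emph{restartable} if, for all windows, segments and events,
\begin{equation}\label{eq:restart}
\psi_w(hh')\ge\gamma\,\psi_w(h)\,\psi_{w\cdot h}(h'),\qquad \psi_w(he)\ge\gamma\,\psi_w(h).
\end{equation}
Both $\psi^\theta$ and $\psi^\mu$ are restartable. Indeed, right after $h$ they redraw all internal variables with probability $1/H$, and they always give each action probability at least $\gamma$.

For $\kappa\ge1$, we say that $\psi$ \emph{$\kappa$-covers $\pi$ in $\theta$} if
\begin{equation}\label{eq:cover}
\sum_{|h|=n}\pi'(h)B_hb_{w,i}\ \le\ \kappa\sum_{|h|=n}\psi_w(h)B_hb_{w,i}\qquad\text{coordinatewise}
\end{equation}
for every $n$, every node $(w,i)$ of $\theta$, and every continuation $\pi'$ of $\pi$ from the time of $w$. This condition concerns single hidden states of a single model. The key lemma says that it controls the distance to \emph{every} other reversible model.

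\begin{lemma}[Transfer]\label{lem:transfer}
Let $\theta,\theta'$ be $(r,L)$-reversible. If a restartable scheme $\psi$ $\kappa$-covers $\pi$ in $\theta$, then
\[
\TV_\pi(\theta,\theta')\le C_\kappa\,\TV_\psi(\theta,\theta'),\qquad C_\kappa=2A^L(3H\kappa_1\gamma^{-2})^{2r},
\]
where $\kappa_1=(3H4^r\kappa\gamma^{-L-2})^{4^r}$. If both models are static, one can take $\kappa_1=\kappa\gamma^{-L}$.
\end{lemma}

The proof is an induction on the number of labels, across both models, that still carry weight. With a fixed context, a deleted label stays deleted when we average over trajectories. Under permutations, different trajectories move it to different places, and averaging brings it back. We therefore average only over trajectories that leave the same set of labels occupied. The scheme must reach each such set often enough, although it does not know the permutations of $\theta'$. Lemma \ref{lem:register} shows that restarts achieve this.

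\begin{lemma}[Coverage]\label{lem:coverage}
Let $\kappa=32J^3\gamma^{-L-1}$.
\begin{enumerate}
\item[(a)] For every $\theta\in\Theta$, the scheme $\psi^\theta$ $\kappa$-covers every policy in $\theta$.
\item[(b)] For every $\mu$, with probability at least $7/8$ over $\theta\sim\mu$, the scheme $\psi^\mu$ $\kappa$-covers $\psi^\theta$ in $\theta^*$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:transfer} twice, first with coverage in $\theta$ and then with coverage in $\theta^*$. For each $k$, with probability at least $7/8$ over $\theta\sim\mu_k$,
\[
\TV_{\max}(\theta,\theta^*)\le C_\kappa\TV_{\psi^\theta}(\theta,\theta^*)\le C_\kappa^2\,\TV_{\psi^{\mu_k}}(\theta,\theta^*).
\]
Let $\beta=\log(|\Theta|/\delta)$ and work on the event of Lemma \ref{lem:posterior}. Draw $k$ uniformly and $\theta\sim\mu_k$. By Markov's inequality, the last distance is at most $4\sqrt{\beta/K}$ with probability at least $7/8$. So the ball of radius $4C_\kappa^2\sqrt{\beta/K}$ around $\theta^*$ has $\bar\mu$-mass at least $3/4$. The ball chosen by the algorithm has no larger radius and must intersect it. The theorem follows with $C=8C_\kappa^2$.
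\end{proof}

\subsection{Lower Bound}\label{sec:construction}

The agent types a string of $k$ bits many times. Five contexts run a permutation program that compares the string with a secret. If all copies agree, the program only reveals whether the string is the secret. Inconsistent copies can reveal more, but the remaining contexts charge for them.

\paragraph{States and Actions.}
Let $k_0=\lceil\log_2K/(3d)\rceil+4$, $k=dk_0$, $H=4k^2(k+1)+2$, $\eta=1/H$ and $\epsilon=K^{-1/3}$. The actions are $0$ and $1$. The state starts as \emph{live} and may move to \emph{over}, which is absorbing and pays nothing. Steps $2,\dots,H-1$ form $4k^2$ rounds. A round has $k$ typing steps, arranged in $d$ groups of $k_0$, followed by one check step. The observation $o_t\in\{-1,0,1\}$ is the reward, which is $0$ unless stated otherwise.

\paragraph{Program Contexts.}
With probability $1/2$ the context starts at $1\in[5]$, and the state stays live. In the instance $\theta_x$, for $x\in\{0,1\}^k$, round $n$ applies instruction $n$ of the program in Theorem \ref{thm:barrington} to the string typed in that round. Step $H$ pays $\pm1$, with mean $0$ in context $1$ and mean $\epsilon$ in contexts $2,\dots,5$.

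\paragraph{Guard Contexts.}
Otherwise the context is a uniformly chosen guard $(c,j,\pm)$, with $c\in\{0,1\}$ and $j\in[d]$, and it never changes. When action $a$ is typed at position $p\in[k_0]$ of group $j$ in a round $n>c$, the state stays live with probability
\[
\exp\big(-\eta\pm\eta(-1)^n2^{-p}a\big).
\]
At every other step of the rounds it stays live with probability $e^{-\eta}$. If it moves to \emph{over} at the check step of a round $n\ge2$ with $n\equiv c\pmod 2$, the reward is $-1$.

\paragraph{Reference Model.}
The model $\theta_0$ is the same, except that the context never changes. We take $\Theta=\{\theta_0\}\cup\{\theta_x\}_x$. Appendix \ref{app:lower} completes the proof.

\section{Conclusion}

For classes defined by context graphs, the curse of horizon has exactly one cause: information that can be kept for a long time and then erased. A frozen context is one way to rule this out. Reversibility after a short window is the general way.

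Two questions remain. The degree of our polynomial is $2^{O(M)}$, while the known lower bound on the degree is linear in $M$. Also, our regret lower bound uses permutations, so it does not decide whether $\poly(S,A,H)\sqrt K$ regret is possible for a fixed number of frozen contexts.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:posterior}
With probability at least $1-\delta$,
\[
\sum_{k=1}^K\E_{\theta\sim\mu_k}\TV_{\psi^{\mu_k}}(\theta,\theta^*)^2\le2\log(|\Theta|/\delta).
\]
\end{lemma}
\begin{proof}
Let $2\eta_k$ be the $k$th summand, and put
\[
W_k=\frac1{|\Theta|}\sum_\theta\prod_{j<k}\sqrt{\PP_\theta(h^j)/\PP_{\theta^*}(h^j)}.
\]
Any two distributions satisfy $\sum_h\sqrt{P(h)Q(h)}\le1-\frac12\TV(P,Q)^2$. So, given the past, $W_{k+1}/W_k$ has mean at most $1-\eta_k\le e^{-\eta_k}$. Hence $W_{K+1}\exp(\sum_k\eta_k)$ has mean at most $1$. Apply Markov's inequality and $W_{K+1}\ge1/|\Theta|$.
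\end{proof}

We use Menger's theorem in its vertex form. In a layered directed graph, the largest number of vertex-disjoint paths from the first layer to the last equals the least size of a vertex set meeting all such paths. We also use Barrington's theorem, applied to a balanced conjunction of $k$ literals and padded with identities.

\begin{theorem}[\cite{Bar89}]\label{thm:barrington}
For each $x\in\{0,1\}^k$ there are $4k^2$ instructions $(j_n,\alpha_n^0,\alpha_n^1)$, with $j_n\in[k]$ and $\alpha_n^0,\alpha_n^1$ permutations of $[5]$, with the following property. On input $x'$, let instruction $n$ apply $\alpha_n^a$ for $a=x'_{j_n}$. The composition is a $5$-cycle if $x'=x$, and the identity otherwise.
\end{theorem}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem \ref{thm:structure}}

If $L=H$, take $b_{w,1}$ proportional to $B_wb_0$; condition (b) is vacuous. Lists can always be padded with zero vectors. So let $\ell=M^2$ and $L=3\ell+1$.

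A \emph{block} is a set of $\ell+1$ consecutive layers. Two walks that are apart on a block occupy the same ordered pair of contexts on two of its layers. This pair is not erasable, so
\begin{equation}\label{eq:never}
\text{two walks that are apart on a block never meet afterwards.}
\end{equation}

\paragraph{Backbones.}
Pairwise apart walks along a word of length $\ell$ can be extended along any further word, because every context has a successor. By \eqref{eq:never} they stay apart. Hence the largest number $r\le M$ of pairwise apart walks is the same for all words of length at least $\ell$.

For each word of length $3\ell$, fix $r$ pairwise apart walks and call them \emph{backbones}. If the word is extended, extend them too. By Menger's theorem, each block contains $r$ \emph{cut vertices} that together meet every walk. Exactly one lies on each backbone.

\paragraph{Classes.}
Suppose two walks touch different backbones, at layers $j,j'\ge\ell$. Replace their initial parts by those backbones. The new walks are apart on layers $0,\dots,\ell$. By \eqref{eq:never}, the original walks are apart from layer $\max(j,j')$ on.

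Applied to two copies of one walk, this shows that a walk touches at most one backbone from layer $\ell$ on. It does touch one, at a cut vertex of the block $\ell,\dots,2\ell$. Call the index of this backbone the \emph{class} of the walk. We obtain two facts.
\begin{enumerate}
\item[(C1)] Each class is the set of all walks through one vertex.
\item[(C2)] Extend the word and two walks arbitrarily. On any block starting at layer $2\ell$ or later, the walks meet if and only if they have the same class.
\end{enumerate}
For the ``if'' in (C2), both walks must use that block's cut vertex on their common backbone.

\paragraph{Beliefs.}
For a window $w$, consider the word given by its last $3\ell$ events. Weight each walk by the product of the corresponding kernel entries, or by zero if consecutive events disagree about the observed state. Let $\tilde b_{w,i}$ be the weighted sum, over walks of class $i$, of the point masses at their final hidden states. Normalize it to get $b_{w,i}$, leaving zero unchanged.

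By (C1), this sum factors into a scalar for the part before the common vertex and a vector for the part after it. Therefore:
\begin{enumerate}
\item[(C3)] If we multiply each weight by a nonnegative function of the walk's first context, the sum over class $i$ is a nonnegative multiple of $\tilde b_{w,i}$.
\end{enumerate}
This gives (a), with the function supplied by step $1$.

For (b), append $R_e$ to the word of $w$. A walk along this longer word has a class for $w$, from its first $3\ell$ steps, and a class for $w\cdot e$, from its last $3\ell$ steps. By (C2), in either classification two walks have the same class exactly when they meet on the final block. So the two classifications agree up to a permutation $\sigma_{w,e}$. Now $B_e\tilde b_{w,i}$ is the weighted sum over the long walks of class $i$ for $w$. These are the long walks of class $\sigma_{w,e}(i)$ for $w\cdot e$. Summing out their first step and applying (C3) to $w\cdot e$ proves (b). \qed

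\subsection{Covering a Hidden Register}

In this subsection and the next, $\psi$ is restartable and $\kappa$-covers $\pi$ in $\theta$. The symbol $\pi'$ denotes a continuation of $\pi$, and probabilities refer to the node MDP of $\theta$. Put $\kappa_0=\kappa\gamma^{-L}$.

\begin{lemma}\label{lem:nodes}
From any node $x=(w,i)$, the probability of reaching a node $x'$ under $\pi'$ is at most $\kappa_0$ times the probability under $\psi_w$.
\end{lemma}
\begin{proof}
Let $x'=(w',i')$ lie $n$ steps later. If $n\le L$, use $\psi_w(h)\ge\gamma^L$. Otherwise, let $\mathbf 1_{x'}$ be the indicator of the support of $b_{x'}$. By \eqref{eq:node} and disjointness of supports, the probability under $\pi'$ is
\[
\sum_{|h|=n-L}\pi'(hw')\,\mathbf 1_{x'}^\top B_{w'}B_hb_x .
\]
Use $\pi'(hw')\le\pi'(h)$, then \eqref{eq:cover}, and then $\psi_w(h)\le\gamma^{-L}\psi_w(hw')$.
\end{proof}

A \emph{register} is a set $G$ of size $n$ with an arbitrary permutation $\tau_{w,e}$ of $G$ for each window and next event. Its value is updated by these permutations and does not affect the process. We write $\tau_h$ for the composition along $h$. Fix a \emph{target} $(w^*,g^*)$. Starting from node $x=(w,i)$ and value $g$, let $F^{\pi'}_x(g)$ be the probability under $\pi'$ of reaching window $w^*$ with value $g^*$. Let $F_x(g)$ be the same probability under $\psi_w$.

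\begin{lemma}\label{lem:register}
For every register and target, $F^{\pi'}_x(g)\le c^{\,n}F_x(g)$, where $c=3Hn\kappa_0\gamma^{-2}$.
\end{lemma}
\begin{proof}
For $U\subseteq G$ put $F_x(U)=\sum_{g\in U}F_x(g)$. We prove by downward induction on $k=|U|$ that
\begin{equation}\label{eq:grow}
F^{\pi'}_x(g)\le c^{\,n-k+1}F_x(U)\qquad\text{for all $x$, all $\pi'$ and all $g\in U$.}
\end{equation}
The lemma is the case $k=1$.

Run $\psi_w$ from $x$. Let $p(x')$ be the probability of reaching $x'$, and let $p(x',g')$ be the probability of doing so by a segment $h$ with $g'\in\tau_hU$. Define the \emph{frequent} values at $x'$ by
\[
\Gamma(x')=\{g'\in G:\ p(x',g')\ge p(x')/n\}.
\]
Then $\Gamma(x)=U$. We claim that $|\Gamma(x')|\ge k$ for every $x'$. This is clear if $p(x')=0$. Otherwise, suppose $|\Gamma(x')|<k$. Every set $\tau_hU$ has $k$ elements, so it contains an infrequent value. Then $\sum_{g'\notin\Gamma(x')}p(x',g')\ge p(x')$. This is impossible, since the sum has at most $n$ terms, each below $p(x')/n$.

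Now run $\pi'$ from $(x,g)$, and let $(x_j,g_j)$ be the node and value after $j$ steps. Let $\tau_j$ be the permutation applied in the next step. Put
\[
\Phi_j=F_{x_j}(\Gamma(x_j)),\qquad \Phi_j'=F_{x_{j+1}}(\tau_j\Gamma(x_j)).
\]
Lemma \ref{lem:nodes}, the definition of $\Gamma$, and \eqref{eq:restart} give
\begin{align*}
\E\,\Phi_j&\le\kappa_0\sum_{x'}p(x')\sum_{g'\in\Gamma(x')}F_{x'}(g')\le n\kappa_0\sum_{x',g'}p(x',g')F_{x'}(g')\\
&=n\kappa_0\sum_{|h|=j}\psi_w(h)q_x(h)F_{x\cdot h}(\tau_hU)\le n\kappa_0\gamma^{-1}F_x(U).
\end{align*}
In the same way, bounding the probability of the next action by $1$,
\[
\E\,\Phi_j'\le n\kappa_0\sum_{|h|=j}\sum_e\psi_w(h)q_x(he)F_{x\cdot he}(\tau_{he}U)\le n\kappa_0\gamma^{-2}F_x(U).
\]

Let the target lie $T\le H$ steps ahead. If the value stays frequent through step $T$ and the target is hit, then $\Phi_T=1$. When $k=n$, every value is frequent and this is the only case.

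Otherwise, let $j+1\le T$ be the first time at which the value is infrequent. The set $U'=\Gamma(x_{j+1})\cup\{g_{j+1}\}$ has more than $k$ elements, and $g_{j+1}\in\tau_j\Gamma(x_j)$. By induction, the conditional probability of hitting the target is at most
\[
c^{\,n-k}F_{x_{j+1}}(U')\le c^{\,n-k}(\Phi_{j+1}+\Phi'_j).
\]
Altogether,
\[
F_x^{\pi'}(g)\le\E\,\Phi_T+c^{\,n-k}\sum_{j<T}\E(\Phi_{j+1}+\Phi_j')\le n\kappa_0\gamma^{-2}(1+2Hc^{\,n-k})F_x(U),
\]
which implies \eqref{eq:grow}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:transfer}}

Consider vectors $v\in\mathbb R^{2r}$ attached to a window $w$. They have one coordinate for each label of $\theta$ and each label of $\theta'$, and they vanish on labels whose belief is zero. A segment $h$ acts on them by a matrix $D_h$, whose dependence on $w$ we suppress. It moves coordinate $i$ to the label of $(w,i)\cdot h$ and multiplies it by $q_{(w,i)}(h)$, both computed in the model that owns the coordinate.

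Let $|v|_\theta$ and $|v|_{\theta'}$ be the sums of the two groups of coordinates, and let $\Delta(v)=|v|_\theta-|v|_{\theta'}$. With $h$ ranging over segments from $w$ to the end of the episode, define
\[
Q_w(v)=\max_{\pi'}\sum_h\pi'(h)\,[\Delta(D_hv)]_+,\qquad N_w(v)=\sum_h\psi_w(h)\,|\Delta(D_hv)|.
\]
Note that $N_w$ is a seminorm. We drop the subscript when the window is clear. Put $c_1=3H\kappa_1\gamma^{-2}$. We prove by induction on $k$ that
\begin{equation}\label{eq:elim}
Q_w(v)\le c_1^kN_w(v)\qquad\text{whenever $v\ge0$ has at most $k$ nonzero coordinates.}
\end{equation}
The case $k=0$ is trivial. Let $v$ have support $U$ with $|U|=k\ge1$.

\paragraph{Reference vectors.}
The permutations of the two models act on subsets of the $2r$ coordinates. This is a register with $n=4^r$ values. Start it at $U$. Each segment from $w$ leads to a \emph{position} $\xi=(w',U')$ with $|U'|=k$. We write $h\to\xi$, and write $\xi e$ for the position after a further event. Define
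\[
\rho(\xi)=\sum_{h\to\xi}\psi_w(h)D_hv .
\]
This vector is nonnegative and supported in $U'$. At the initial position it equals $v$. Apply Lemma \ref{lem:register} from each label $i$ of $\theta$, and sum with weights $v_i$. This gives
\begin{equation}\label{eq:mass}
\sum_{h\to\xi}\pi'(h)\,|D_hv|_\theta\le\kappa_1|\rho(\xi)|_\theta .
\end{equation}
If both models are static, the register is constant, and Lemma \ref{lem:nodes} gives \eqref{eq:mass} with $\kappa_1=\kappa_0$.

\paragraph{Deleting a coordinate.}
By \eqref{eq:restart}, every position $\xi'$ satisfies
\begin{equation}\label{eq:inflow}
\rho(\xi')\ge\gamma\sum_{(\xi,e):\ \xi e=\xi'}D_e\rho(\xi).
\end{equation}
Let $\lambda(\xi,e)\ge0$ be the largest number for which
\[
u(\xi,e):=D_e\rho(\xi)-\lambda(\xi,e)\,\rho(\xi e)
\]
is nonnegative. If $\rho(\xi e)=0$, put $\lambda(\xi,e)=0$; then $u(\xi,e)=0$ by \eqref{eq:inflow}. Both terms are supported in the same set of size $k$, so $u(\xi,e)$ has at most $k-1$ nonzero coordinates. Also, \eqref{eq:inflow} gives
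\begin{equation}\label{eq:lambda}
\sum_{(\xi,e):\ \xi e=\xi'}\lambda(\xi,e)\le\gamma^{-1}.
\end{equation}

For a segment $h=e_1\cdots e_T$ with positions $\xi_0,\dots,\xi_T$, let $\Lambda(h)=\prod_{j=1}^T\lambda(\xi_{j-1},e_j)$. Substituting the definition of $u$ repeatedly gives
\begin{equation}\label{eq:expand}
D_hv=\Lambda(h)\rho(\xi_T)+\sum_{j=1}^{T}\Lambda(e_1\cdots e_{j-1})\,D_{e_{j+1}\cdots e_T}\,u(\xi_{j-1},e_j).
\end{equation}
All terms are nonnegative, so $\Lambda(h)\rho(\xi)\le D_hv$ whenever $h\to\xi$. Together with \eqref{eq:mass}, this yields
\begin{equation}\label{eq:weight}
\sum_{h\to\xi}\pi'(h)\Lambda(h)\le\kappa_1\qquad\text{whenever }|\rho(\xi)|_\theta>0.
\end{equation}

\paragraph{Summing up.}
Apply the subadditive function $[\Delta(\cdot)]_+$ to \eqref{eq:expand}, and sum over complete segments with weights $\pi'(h)$. A position with $|\rho(\xi)|_\theta=0$ contributes nothing: $\rho(\xi)$ and $u(\xi,e)$ then have only $\theta'$-coordinates, and these make $\Delta$ nonpositive. For the other positions, use \eqref{eq:weight} and bound the probability of the action in $e$ by $1$. We get
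\[
Q_w(v)\le\kappa_1\sum_{\xi\text{ final}}|\Delta(\rho(\xi))|+\kappa_1\sum_{\xi,e}Q(u(\xi,e)).
\]
The first sum is at most $N_w(v)$. By induction and the triangle inequality,
\[
Q(u(\xi,e))\le c_1^{k-1}\big[N(D_e\rho(\xi))+\lambda(\xi,e)N(\rho(\xi e))\big].
\]
Sum over the positions $\xi$ that lie $j$ steps after $w$. By \eqref{eq:restart} and \eqref{eq:lambda},
\begin{align*}
\sum_{\xi,e}N(D_e\rho(\xi))&\le\sum_{|h|=j}\sum_e\psi_w(h)N_{w\cdot he}(D_{he}v)\le\gamma^{-2}N_w(v),\\
\sum_{\xi,e}\lambda(\xi,e)N(\rho(\xi e))&\le\gamma^{-1}\sum_{|h|=j+1}\psi_w(h)N_{w\cdot h}(D_hv)\le\gamma^{-2}N_w(v).
\end{align*}
There are at most $H$ values of $j$. Hence $Q_w(v)\le\kappa_1(1+2H\gamma^{-2}c_1^{k-1})N_w(v)$, which proves \eqref{eq:elim}.

\paragraph{The first window.}
For a window $w$ at time $L+1$, let $v_w$ list the coefficients from Definition \ref{def:rev}(a) for both models. Then $\Delta(D_hv_w)=\PP_\theta(wh)-\PP_{\theta'}(wh)$. Total variation is the total positive part of the difference of two distributions. Therefore
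\[
\TV_\pi(\theta,\theta')\le\sum_wQ_w(v_w)\le c_1^{2r}\sum_wN_w(v_w)=2A^Lc_1^{2r}\,\TV_\psi(\theta,\theta'),
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lem:coverage}}

We use $(1-1/H)^H\ge1/4$.

(a) Fix a node $(w,i)$ and a goal. With probability at least $1/(16J)$, the policy $\psi^\theta_w$ draws this goal and the label $i$, never redraws, and never plays a random action. It then reaches the goal with the largest possible probability. So \eqref{eq:cover} holds with constant $16J\le\kappa$.

(b) Put $\phi^\theta(h)=1$ if $|h|<L$. Otherwise write $h=h_1h_2$ with $|h_1|=L$, and put $\phi^\theta(h)=\psi^\theta_{h_1}(h_2)$. We claim that for every continuation $\pi'$ of $\psi^\theta$ from a time $t>L$, and every window $w$ at time $t$,
\begin{equation}\label{eq:sandwich}
\pi'(h)\le J\phi^\theta(h),\qquad \psi^\mu_w(h)\ge\tfrac14\gamma^{L+1}\,\E_{\theta\sim\mu}\phi^\theta(h).
\end{equation}
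For the first inequality, the behavior of $\pi'$ after $h_1$ depends only on the window $h_1$ and the current mode. Any distribution on modes is at most $J$ times the uniform one. The second inequality follows from \eqref{eq:restart} and from $\psi^\mu_{h_1}\ge\frac14\E_{\theta\sim\mu}\psi^\theta_{h_1}$, which holds because the model is never redrawn with probability at least $1/4$.

Let $X^\theta_{t,n}=\sum_h\phi^\theta(h)B_h$, where $h$ ranges over segments of length $n$ from time $t$ and $B_h$ is computed in $\theta^*$. These matrices have at most $H^2Z^2\le J^2$ entries in total. By Markov's inequality and a union bound, with probability at least $7/8$ every entry is at most $8J^2$ times its mean under $\mu$. Combined with \eqref{eq:sandwich}, this gives \eqref{eq:cover} with constant $J\cdot8J^2\cdot4\gamma^{-L-1}=\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}

For finite $\Theta$, combine Theorems \ref{thm:structure} and \ref{thm:upper} with $Z=SM$, $r=M$ and $L\le3M^2+1$. Output an optimal policy of $\hat\theta$.

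For the whole class, each defining distribution has at most $n=SM(|\mO|+|\mI|)$ outcomes. Let $\Theta$ consist of the models whose probabilities are multiples of $1/N$, where $N=\lceil8KH^2n/(\epsilon\delta)\rceil$. Then $\log|\Theta|\le HSMAn\log(N+1)$.

Round $\theta^*$ without enlarging any support. This gives $\tilde\theta\in\Theta$ with $\TV_{\max}(\tilde\theta,\theta^*)\le Hn/N$. Values in the two models differ by at most $\epsilon/4$, and the two $K$-episode runs of the algorithm are within $\delta/2$ in total variation. Apply the finite case to $\tilde\theta$ with parameters $\epsilon/2$ and $\delta/2$, and solve for $K$. \qed

\section{Proof of the Regret Lower Bound}\label{app:lower}

We prove Theorem \ref{thm:regret} for the instances of Section \ref{sec:construction}. Before step $H$, the observations in the live state are constant. So, once the learner's randomness is fixed, each episode's policy is a sequence of actions to be played while the state is live. Call it \emph{consistent} if it types the same string in every round.

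\paragraph{Inconsistency is costly.}
Let $\nu_{n,j}=\sum_p2^{-p}a_p$, where $a_1,\dots,a_{k_0}$ are the bits of group $j$ in round $n$. For $n\ge2$ let $c=n\bmod2$, and put
\[
Y_{n,j}=\sum_{n'=c+1}^{n}(-1)^{n'}\nu_{n',j}.
\]
Let $t_n$ be the check step of round $n$. Each guard has probability $1/(8d)$, so the expected penalty at that step is
\[
\frac1{8d}\,e^{-\eta(t_n-2)}(1-e^{-\eta})\sum_{j=1}^d2\cosh(\eta Y_{n,j}).
\]
The sum defining $Y_{n,j}$ has an even number of terms. Thus every consistent policy has all $Y_{n,j}=0$ and pays the same, minimal, penalty.

For an inconsistent policy, let $n$ be the first round that differs from the previous one. Then $|Y_{n,j}|\ge2^{-k_0}$ for some $j$. Since $2\cosh y\ge2+y^2$ and $1-e^{-\eta}\ge\eta/2$, the policy pays at least
\[
\zeta:=\frac{4^{-k_0}}{44\,dH^3}=\Omega_d\big(K^{-2/(3d)}/\log^9K\big)
\]
more than the minimum.

\paragraph{Consistency is uninformative.}
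Let $T$ count the inconsistent episodes, and let $T_x$ count the consistent episodes that type $x$. Write $\E_0$ for expectation under $\theta_0$. If $\E_0T\ge K^{2/3}/16$, the expected regret under $\theta_0$ is at least $\zeta K^{2/3}/16$, and we are done.

Otherwise, since $2^k\ge16K^{1/3}$, some $x$ has $\E_0T_x\le K^{2/3}/16$. For this $x$ we have $\E_0(T+T_x)\le K^{2/3}/8$.

The observations of $\theta_0$ and $\theta_x$ differ only at step $H$, and only in the program contexts. By Theorem \ref{thm:barrington}, they do not differ at all for a consistent policy that types $x'\neq x$. For any other policy, the KL divergence of one episode is at most $-\frac14\log(1-\epsilon^2)\le\epsilon^2/2$. By the chain rule, the divergence between the two runs is at most
\[
\tfrac12\epsilon^2\,\E_0(T+T_x)\le1/16 .
\]
By Pinsker's inequality, the runs are within $1/4$ in total variation.

Under $\theta_0$, Markov's inequality gives $T+T_x<K/2$ with probability at least $3/4$. Under $\theta_x$, the same event therefore has probability at least $1/2$. On this event, more than $K/2$ episodes consistently type a wrong string. Each loses at least $\epsilon/2$ against typing $x$. The expected regret under $\theta_x$ is thus at least $K\epsilon/8=K^{2/3}/8$. \qed

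\end{document}
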